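# Dimension-Free Learning of Near-Optimal Mass Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-based samplers are run with a mass matrix, usually a diagonal one fitted to warm-up draws. The common rules can be far from the best diagonal matrix, and the generic remedy, estimating the whole covariance, takes a number of draws linear in the dimension $d$. We show that a linear number is necessary for every rule that sees only independent draws and their gradients. We then show that Hessian–vector products along sampler trajectories remove this barrier. For every smooth log-concave target, we learn a $(1+\varepsilon)$-optimal diagonal or block-diagonal mass matrix from a number of trajectories polynomial in the initial condition number, $1/\varepsilon$ and $\log d$. If a matrix upper bound on the Hessian is available, as in logistic regression, the cost is polylogarithmically many relaxation times of the initial sampler. The main tool is an estimator of covariance–vector products whose variance does not depend on the dimension.

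## 1 Introduction

The efficiency of Langevin and Hamiltonian samplers depends on the coordinates in which they run. A linear change of coordinates, or equivalently a mass matrix, is therefore learned during a warm-up phase. In high dimension it is usually taken to be diagonal and fitted one coordinate at a time. This needs few draws, but it ignores the directions that determine the condition number, which may be spread thinly over many coordinates.

We ask whether warm-up can be both cheap and nearly optimal. Can one compete with the best diagonal mass matrix at a sampling cost that is only polylogarithmic in the dimension? For a Gaussian target this is a question in linear algebra, since a gradient is a product with the inverse covariance. For other targets, neither gradients nor Hessians directly give products with the covariance or its inverse. To our knowledge, no method for such targets was known to be nearly optimal with $o(d)$ draws.

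We answer the question for smooth log-concave targets. For rules based on independent draws and their gradients the answer is no. If the best diagonal condition number is of order $\rho$, such a rule needs $\Omega(d/\rho^2)$ draws to do better than order $\rho^2$. With Hessian–vector products the answer is yes. From one trajectory of the proximal sampler we build a random matrix whose mean is close to the covariance and whose variance is bounded independently of $d$. Products with such matrices suffice to optimize the mass matrix.

The sampler is used only as a black box for distributions of condition number at most $9/8$. With standard implementations, learning a diagonal mass matrix for a strongly log-concave target takes $\tilde O(\sqrt d)$ derivative queries at any fixed condition number. Learning the full covariance takes $\tilde O(d)$ queries, which is optimal up to logarithms.

## 2 Comparison with Previous Results

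Mass matrices are commonly estimated from the covariance of the draws [HST01], the covariance of their gradients [Tit23], or a geometric mean of the two estimates [SCC26]. Scaling by the marginal variances can make the condition number worse [HL25]. The whole covariance of a log-concave distribution can be estimated from $O(d)$ draws [ALPT10]. The cost of doing so from MCMC output is analyzed in [KZ24, HMN26], and [HoL26] estimates a mass matrix by Gaussian cooling. Our bounds are polynomial in the initial condition number, so they complement annealing methods. Our improvement is in the dependence on $d$.

For a matrix given through exact products, [JLMST20] computes a near-optimal diagonal preconditioner from a nearly dimension-free number of products. This covers Gaussian targets. The same paper shows that scaling by the diagonal can square the optimal condition number, and never does worse. Convexity of such scaling problems in exponential coordinates is known [SO90, DET25]. The version of our objective with two traces is minimized by equalizing the two second moments [RKL19]. We equalize high powers of them.

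The ingredients of our estimator have precedents. Covariances can be represented through linearized dynamics [HS94], and this has been used for numerical sensitivity analysis [AJLR18]. We use the Hessian identities of the heat flow [BBD24, MS24], branching representations of nonlinear equations [McK75], and Poisson estimators of exponentials [BPRF06]. What is new is an estimator with no discretization error and a dimension-free variance bound on both sides, built from black-box samples. Lemma A.2 is related to the bounds on random matrix products in [HNTW22].

## 3 Learning a Mass Matrix

The target is $\pi\propto e^{-V}$ on $\mathbb R^d$, with $d\ge2$ and $V\in C^2$. In the coordinates of the current sampler we assume
$$0\preceq\nabla^2V\preceq I,\qquad \operatorname{Var}_\pi f\le\kappa\,\mathbb E_\pi\|\nabla f\|^2\quad\text{for all smooth } f,$$
where $\kappa$ is known. The least valid $\kappa$ is the Poincaré constant. Let $\Sigma$ be the covariance of $\pi$, and let $F=\mathbb E_\pi\nabla^2V=\mathbb E_\pi\nabla V\nabla V^\top$. The Poincaré and Cramér–Rao inequalities give
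$$\kappa^{-1}I\preceq\Sigma^{-1}\preceq F\preceq I.\tag{1}$$

Fix a partition of the coordinates into blocks of size at most $b$; the diagonal case is $b=1$. Let $\mathcal A$ be the set of invertible block-diagonal matrices, and let $\operatorname{blk}$ keep only the diagonal blocks of a matrix. We write $\|\cdot\|_q$ for Schatten norms and $\|\cdot\|$ for the operator norm. The notation $\tilde O$ hides factors polynomial in $\log(d\kappa)$ and $1/\varepsilon$.

Using the mass matrix $A^\top A$ is the same as sampling $Ax$. Positions transform by $A$ and gradients by $A^{-\top}$. For a curvature matrix $B$ we measure the quality of $A$ by
$$\Phi_{B,q}(A)=\|A\Sigma A^\top\|\,\|A^{-\top}BA^{-1}\|_q,\qquad \Phi_B=\Phi_{B,\infty}.$$
We consider two choices of $B$.

- **Average curvature, $B=F$.** For a Gaussian target, $\Phi_F$ is the usual condition number, and $\Phi_{F,2}^{1/2}$ is the condition number for Hamiltonian Monte Carlo of [LDGNV19].
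- **A majorant,** meaning $\nabla^2V\preceq B$ everywhere. The second factor then bounds the smoothness of the transformed target. The first factor is its Poincaré constant up to a factor $O(\log d)$ [Kla23]. The product of smoothness and Poincaré constant is the parameter in standard mixing bounds.

**Definition 3.1.** A *draw* is an independent sample from $\pi$. A *local draw* is an independent sample from
$$\pi_{y,s}(x)\propto\exp\big(-V(x)-\|x-y\|^2/(2s)\big),\qquad 0<s\le1/8.$$
Local draws may be taken in any linear coordinates in which $\nabla^2V\preceq I$. A *Hessian product* is an evaluation of $\nabla^2V(x)v$. Numbers of calls are counted in expectation.

A local draw has condition number at most $9/8$. It is the restricted Gaussian oracle of the proximal sampler [LST21], whose relaxation time is $O(\kappa)$ local draws.

### 3.1 Adaptation from Draws

The following bound applies to all rules that use independent draws, however they process them.

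**Theorem 3.2.** There are absolute constants $c,C>0$ with the following property. For all $\rho\ge C$ and integers $N\ge C\rho^2$, there are a matrix $B$ and a distribution over centered Gaussian targets on $\mathbb R^{2N+1}$ such that the following holds. Suppose a rule knows $B$, receives $n\le cN/\rho^2$ draws with the values of $V$ and $\nabla V$ at them, and outputs an invertible diagonal $A$. Then with probability at least $0.9$,
$$F\preceq B,\qquad \min_{A'\text{ diagonal}}\Phi_B(A')\le C\rho,\qquad \Phi_F(A)\ge c\rho^2.$$

Thus the rule loses a factor $\Omega(\rho)$ for both objectives. On the same event, a scalar rescaling gives $B\preceq I$ and $\kappa=O(\rho^2)$.

### 3.2 Adaptation from Covariance–Vector Products

For a centered draw $x$, the estimate $xx^\top v$ of $\Sigma v$ can have variance proportional to $d$. We instead follow a perturbation $v$ along a trajectory. Convexity prevents the perturbation from growing, and its expected sum over time is proportional to $\Sigma v$. The perturbation is driven by Hessians of Gaussian smoothings of the target, which we cannot query. Algorithm 1 estimates them without bias.

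> **Algorithm 1.** $\mathrm{Hess}(y,\tau)$
> 1. Draw $x\sim\pi_{y,\tau}$. With probability $2/3$, return $\nabla^2V(x)$.
> 2. Otherwise draw $s$ uniformly from $(0,\tau)$. Let $y'$ be the value at time $s$ of a Brownian bridge from $x$ at time $0$ to $y$ at time $\tau$.
> 3. Make two independent calls $\hat H',\hat H''$ to $\mathrm{Hess}(y',s)$. Return $\nabla^2V(x)-3\tau\hat H'\hat H''$.

> **Algorithm 2.** $\mathrm{Cov}(\kappa,\beta)$
> 1. Set $h=1/8$, $K=\lceil9\kappa\ln(1/\beta)\rceil$ and $\hat J=I$. Draw $X_0\sim\pi$.
> 2. For $k=1,\dots,K$:
>    - Draw $y\sim N(X_{k-1},hI)$ and $X_k\sim\pi_{y,h}$. Let $(Y_s)$ be a Brownian bridge from $X_k$ at time $0$ to $y$ at time $h$.
>    - For each point $s$ of a rate-$2$ Poisson process on $(0,h)$, in decreasing order, set $\hat J\leftarrow\big(I-\tfrac12\mathrm{Hess}(Y_s,s)\big)\hat J$.
>    - Set $\hat J_k=\hat J$.
> 3. Return $\hat\Sigma=h\sum_{k=1}^K\hat J_k$.

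These matrices need not be formed. We store the sampled points and apply the formulas to vectors.

**Theorem 3.3.** For $0<\beta\le1/2$, the matrix $\mathbb E\hat\Sigma$ is symmetric, and
$$(1-\beta)\Sigma\preceq\mathbb E\hat\Sigma\preceq\Sigma,\qquad \mathbb E\,\hat\Sigma^\top\hat\Sigma,\ \ \mathbb E\,\hat\Sigma\hat\Sigma^\top\preceq\big(2\kappa\ln(1/\beta)\big)^2I.$$
Constructing $\hat\Sigma$ takes one draw and $O(K)$ local draws. Each product $\hat\Sigma v$ takes $O(K)$ Hessian products.

To optimize $\Phi_{B,q}$, we replace the operator norm by a Schatten norm of logarithmic order. Set
$$p=2\lceil\ln(ed)/\varepsilon\rceil,\quad r=\min(p,q),\quad R=1+\ln(d\kappa),\quad \gamma=\frac{\varepsilon}{2pR}.$$
With $S=A\Sigma A^\top$ and $T=A^{-\top}BA^{-1}$, define
$$\Gamma(A)=\operatorname{blk}\left(\frac{S^p}{\operatorname{tr}S^p}-\frac{T^r}{\operatorname{tr}T^r}\right).$$
This compares each block's share of the widest directions with its share of the stiffest ones.

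> **Algorithm 3.** Start from $A=I$ and repeat $\lceil(R/\gamma)\ln(R/\varepsilon)\rceil$ times:
> 1. Compute an estimate $\hat\Gamma$ of $\Gamma(A)$ by applying powers to Gaussian vectors, as in Lemma A.2.
> 2. Set $A\leftarrow\exp\big(-\tfrac\gamma2\operatorname{sgn}\hat\Gamma\big)A$, where $\operatorname{sgn}$ acts on eigenvalues.

**Theorem 3.4.** Let $q$ be a positive even integer or $\infty$, and let $\varepsilon\in(0,1)$. With probability at least $0.95$, one can find $A\in\mathcal A$ with
$$\Phi_{F,q}(A)\le(1+\varepsilon)\min_{\mathcal A}\Phi_{F,q}$$
using $\tilde O(\kappa^2)$ draws, $\tilde O(\kappa^3)$ local draws and $\tilde O(b\kappa^3)$ Hessian products.

A majorant tells us a safe step size in every coordinate system. We can then run the trajectories in the coordinates being optimized, which is much cheaper.

**Theorem 3.5.** Suppose $\nabla^2V\preceq B\preceq I$ and products with $B$ are available. For $\varepsilon\in(0,1)$, with probability at least $0.95$, one can find $A\in\mathcal A$ with
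$$\Phi_B(A)\le(1+\varepsilon)\min_{\mathcal A}\Phi_B$$
using $\tilde O(1)$ draws, $\tilde O(\kappa)$ local draws, $\tilde O(b\kappa)$ Hessian products and $\tilde O(b)$ products with $B$.

For a large fixed $\rho$, the targets of Theorem 3.2 therefore separate the two kinds of adaptation exponentially: $\Omega(d)$ draws against $\operatorname{polylog}(d)$ oracle calls. The proofs are in Appendix A.

## 4 Applications

### 4.1 Diagonal Mass Matrices

Draws and local draws can be implemented with any high-accuracy sampler. A *query* is an evaluation of $V$, of $\nabla V$, or of a Hessian product.

**Corollary 4.1.** Suppose $\kappa^{-1}I\preceq\nabla^2V\preceq I$ and the minimizer of $V$ is known. With probability at least $0.9$, the guarantee of Theorem 3.4 is achieved with $\tilde O(\kappa^3(\sqrt d+b))$ queries. Given $B$ as in Theorem 3.5, its guarantee is achieved with $\tilde O(\kappa(\sqrt d+b))$ queries and $\tilde O(b)$ products with $B$.

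For $b=1$, the second bound matches, up to logarithms, the bound of [AC24] for producing one draw.

In logistic regression with design matrix $X$ and Gaussian prior precision $P$, a majorant is $B=X^\top X/4+P$. A product with it costs about as much as a gradient.

Poorly chosen units need not affect $\kappa$. Let $\Phi^*=\min\Phi_B$, and scale an optimal mass matrix $W$ so that $W/\Phi^*\preceq\Sigma^{-1}\preceq B\preceq W$. Then $W/\Phi^*\preceq\operatorname{blk}B\preceq W$. As in [JLMST20], the mass matrix $\operatorname{blk}B$ therefore has value at most $(\Phi^*)^2$. Starting there, we may take $\kappa=O((\Phi^*)^2\log d)$.

### 4.2 Dense Mass Matrices

Estimating $\Sigma$ from draws multiplies the cost of sampling by $d$. With the sampler of [AC24] this gives $\tilde O(\kappa d^{3/2})$ queries. With Theorem 3.3, the factor $d$ multiplies only the number of Hessian products.

**Corollary 4.2.** Under the assumptions on $V$ in Corollary 4.1, $\tilde O(\kappa^3d)$ queries suffice to find $\tilde\Sigma$ with $(1-\varepsilon)\Sigma\preceq\tilde\Sigma\preceq(1+\varepsilon)\Sigma$ with probability at least $0.9$. For some absolute constants $\kappa$ and $\varepsilon$, $\Omega(d)$ queries are necessary.

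The proofs are in Appendix B.

## 5 Future Directions

The cost in Theorem 3.5 is measured in relaxation times of the initial sampler. We do not know whether relaxation times of the optimally tuned sampler suffice. We also do not know the best power of $\kappa$ in Theorem 3.4. Finally, our variance bound relies on convexity, and we have no corresponding result under a Poincaré inequality alone.

## Appendix A. Proofs of Section 3

### A.1 Proof of Theorem 3.2

Let $G$ be an $N\times N$ matrix of independent $N(0,1/N)$ entries. Let $s\in\{0,1\}^N$ have independent Bernoulli$(1/\rho)$ entries, with support $\mathcal S$. Put $M=G+(\rho/\sqrt N)\,se_1^\top$. On $\mathbb R^N\times\mathbb R^N\times\mathbb R$ define
$$2V(u,x,w)=\|u\|^2+\|x-Mu\|^2+\big(w-\sqrt{\rho/N}\,\mathbf 1^\top x\big)^2.$$
Let $B$ be the matrix of the quadratic form
$$45\rho\|u\|^2+2\|x\|^2+2w^2+2(\rho/N)(\mathbf 1^\top x)^2.$$
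For $C$ large, the event
$$\mathcal E=\{\|G\|\le3,\ \ N/(2\rho)\le|\mathcal S|\le2N/\rho\}$$
has probability at least $0.99$. On $\mathcal E$ we have $\|M\|^2\le18+4\rho$, and hence $F\preceq B$.

A draw is generated from independent standard Gaussians $u,z,z_0$ by
$$x=Mu+z,\qquad w=\sqrt{\rho/N}\,\mathbf 1^\top x+z_0.\tag{2}$$

*A good mass matrix exists on $\mathcal E$.* Let $W_*$ equal $1$ on $w$ and on the $x_i$ with $i\in\mathcal S$, and equal $\rho$ elsewhere. The reciprocals of its $x$-entries sum to at most $3N/\rho$, so Cauchy–Schwarz gives $B\preceq45W_*$.

If $\|(u,z,z_0)\|\le1$, then $\|Gu+z\|\le4$. In (2), the $W_*$-norms of $u$, $x$ and $w$ are then at most $\sqrt\rho$, $6\sqrt\rho$ and $7\sqrt\rho$. Thus $\|W_*^{1/2}\Sigma W_*^{1/2}\|\le86\rho$, and $\Phi_B(W_*^{1/2})=O(\rho)$. Since $I\preceq W_*\preceq\rho I$, we also have $\|\Sigma\|\|B\|=O(\rho^2)$.

*The support is hidden.* At a draw, $V$ and $\nabla V$ are functions of $u,z,z_0$ and $M^\top z$. Reveal to the rule the variables $u,z,z_0$ of all $n$ draws. Reveal also $MP$ and $QM$, where $P$ and $Q$ project onto the spans of the $u$'s and of the $z$'s. This determines its input.

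Given the Gaussian variables, the observation is equivalent to an orthogonal projection of $M$ in matrix space. Flipping $s_i$ shifts that projection by a matrix of squared Frobenius norm at most $(\rho^2/N)(P_{11}+Q_{ii})$. The noise has variance $1/N$, and $\mathbb EP_{11}=\mathbb EQ_{ii}=n/N$. With the other entries of $s$ fixed, the KL divergence between the two laws is therefore at most $n\rho^2/N$. By Pinsker's inequality and convexity, for small $c$ the laws given $s_i=0$ and $s_i=1$ are within total variation $\alpha=1/300$.

Write $W=A^2$ for the output, and scale it so that its $x$-entries satisfy $\sum_i1/W_i=N$. The set $L=\{i:W_i<\alpha\}$ has at most $\alpha N$ elements. For each $i$,
$$\Pr[i\in L\mid s_i=1]\le\Pr[i\in L\mid s_i=0]+\alpha\le2\Pr[i\in L]+\alpha.$$
Hence $\mathbb E|\mathcal S\cap L|\le3\alpha N/\rho=N/(100\rho)$. By Markov's inequality, with probability at least $0.95$ both $\mathcal E$ and $|\mathcal S\setminus L|\ge N/(4\rho)$ hold.

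On this event, the contribution of $u_1$ to (2) gives, for $\rho\ge144$,
$$\|A\Sigma A\|\ge\sum_iW_iM_{i1}^2\ge\alpha(\sqrt\rho/2-3)^2\ge\alpha\rho/16.$$
The last square in $V$ gives $\|A^{-1}FA^{-1}\|\ge(\rho/N)\sum_i1/W_i=\rho$. Thus $\Phi_F(A)\ge\alpha\rho^2/16$. ∎

### A.2 Proof of Theorem 3.3

Let $(Y_s)$ be a Brownian motion started from $Y_0\sim\pi$. The law of $Y_0$ given $Y_s=y$ is $\pi_{y,s}$. Define
$$e^{-U_s}=e^{-V}*N(0,sI),\qquad H_s=\nabla^2U_s,\qquad \bar H_s(y)=\mathbb E_{\pi_{y,s}}\nabla^2V.$$
Differentiating either factor of the convolution gives $\nabla U_s(y)=\mathbb E_{\pi_{y,s}}\nabla V$ and
$$H_s(y)=\bar H_s(y)-\operatorname{Cov}_{\pi_{y,s}}(\nabla V)=s^{-1}I-s^{-2}\operatorname{Cov}(\pi_{y,s}).\tag{3}$$
By the Brascamp–Lieb inequality,
$$\operatorname{Cov}(\pi_{y,s})\preceq s\,\mathbb E_{\pi_{y,s}}(I+s\nabla^2V)^{-1}\preceq sI-\frac{s^2}{1+s}\bar H_s(y).$$
Hence, for $s\le1/8$,
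$$\tfrac89\bar H_s\preceq H_s\preceq\bar H_s\preceq I.\tag{4}$$

Given $Y_\tau=y$, the reversed path $Z_t=Y_{\tau-t}$ is a Brownian motion from $y$ reweighted by $e^{-V(Z_\tau)}$. By Doob's transform it solves
$$dZ_t=-\nabla U_{\tau-t}(Z_t)\,dt+dW_t,\tag{5}$$
where $W$ is a Brownian motion. The drift is $1$-Lipschitz.

The process $\nabla U_{\tau-t}(Z_t)$ is the martingale of conditional expectations of $\nabla V(Y_0)$. Its differential is therefore $H_{\tau-t}(Z_t)\,dW_t$. The Itô isometry and (3) give
$$H_\tau(y)=\bar H_\tau(y)-\int_0^\tau\mathbb E\big[H_s(Y_s)^2\mid Y_\tau=y\big]\,ds.\tag{6}$$

**Lemma A.1.** For $\tau\le1/8$, the output $\hat H$ of $\mathrm{Hess}(y,\tau)$ satisfies
$$\mathbb E\hat H=H_\tau(y),\qquad \mathbb E\,\hat H^\top\hat H,\ \ \mathbb E\,\hat H\hat H^\top\preceq4H_\tau(y).$$
Its recursion tree has three nodes in expectation.

*Proof.* Each node has $2/3$ children in expectation. So the tree is almost surely finite, with expected size $3$.

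Let $\hat H^{(0)}=0$, and let $\hat H^{(j)}$ be the procedure that uses $\hat H^{(j-1)}$ for its recursive calls. We show by induction that
$$\mathbb E\|\hat H^{(j)}v\|^2\le3v^\top\bar H_\tau(y)v\quad\text{for all }y,\tau,v.$$
Given $(y',s)$ the two calls are independent. Applying the hypothesis twice gives
$$\mathbb E\big[\|\hat H'\hat H''v\|^2\mid y',s\big]\le9v^\top\bar H_s(y')v.$$
The point $y'$ is distributed as $Y_s$ given $Y_\tau=y$, so $\mathbb E\bar H_s(y')=\bar H_\tau(y)$. Since $(\nabla^2V)^2\preceq\nabla^2V$,
$$\mathbb E\|\hat H^{(j)}v\|^2\le\big(2+2\cdot\tfrac13\cdot9\tau^2\cdot9\big)\,v^\top\bar H_\tau(y)v\le3v^\top\bar H_\tau(y)v.$$
The same induction applies to the transpose.

Let $e_j=\sup_{y,\tau}\|\mathbb E\hat H^{(j)}-H_\tau(y)\|$. The mean of $\hat H^{(j)}$ is the right side of (6), with $H_s$ replaced by the mean of $\hat H^{(j-1)}$. These means have norm at most $\sqrt3$. So $e_j\le\frac18(1+\sqrt3)e_{j-1}$, and $e_j\to0$.

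Finally, $\hat H^{(j)}\to\hat H$ almost surely, and the sequence is bounded in $L^2$. Thus the means converge. Fatou's lemma and (4) give the second-moment bounds. ∎

We return to the theorem. The cost follows from Lemma A.1, since there are $K/4$ Poisson points in expectation.

*Second moments.* Condition on all paths and Poisson times in Algorithm 2, but not on the randomness inside $\mathrm{Hess}$. The factors $D=I-\hat H/2$ are then independent. By Lemma A.1, both $\mathbb ED^\top D$ and $\mathbb EDD^\top$ are at most $I-H_s+H_s=I$.

Removing the factors one at a time gives $\mathbb E\|\hat J_kv\|^2\le\|v\|^2$ and $\mathbb E\|\hat J_k^\top v\|^2\le\|v\|^2$. The claim follows from the triangle inequality in $L^2$ and $hK\le2\kappa\ln(1/\beta)$.

*Mean.* The chain $(X_k)$ is the proximal sampler. Let $P$ be its transition operator. It factors as $Pf(x)=\mathbb E\,Qf(x+\sqrt h\xi)$, where $\xi$ is standard Gaussian and $Qf(y)=\mathbb E_{\pi_{y,h}}f$. Thus $P=Q^*Q$ is self-adjoint and positive semidefinite on $L^2(\pi)$.

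In law, a step adds Gaussian noise and then solves (5) for time $h$. With the driving noise fixed, the derivative $J_k=\partial X_k/\partial X_0$ is obtained by solving $\dot J=-H_{h-t}(Z_t)J$ along the first $k$ paths. By (4), $\|J_k\|\le1$. Given these paths, the mean of $\hat J$ solves the same equation, because factors with mean $I-H_s/2$ arrive at rate $2$.

For $g_\theta(x)=\langle\theta,x-\mathbb E_\pi x\rangle$ it follows that
$$\mathbb E\hat J_k^\top\theta=\mathbb E_\pi\nabla P^kg_\theta.$$
For Lipschitz $f$, differentiation gives $h\nabla Qf(y)=\operatorname{Cov}_{\pi_{y,h}}(x,f)$. By the law of total covariance,
$$h\,\mathbb E_\pi\nabla Pf=\mathbb E\operatorname{Cov}\big(Y_0,f(Y_0)\mid Y_h\big)=\operatorname{Cov}_\pi(x,f)-\operatorname{Cov}_\pi(x,Pf).$$
Apply this to $f=P^{k-1}g_\theta$ and sum over $k$. For all $\theta,\theta'$,
$$\theta'^\top(\Sigma-\mathbb E\hat\Sigma^\top)\theta=\langle g_{\theta'},P^Kg_\theta\rangle_{L^2(\pi)}.\tag{7}$$
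Hence $\Sigma-\mathbb E\hat\Sigma$ is symmetric and positive semidefinite.

By [CCSW22], under a Poincaré inequality with constant $\kappa$, a proximal step of size $h$ multiplies the $\chi^2$-divergence from $\pi$ by at most $(1+h/\kappa)^{-2}$. Equivalently, $P$ has norm at most $(1+h/\kappa)^{-1}$ on mean-zero functions. This is at most $e^{-1/(9\kappa)}$, since $\kappa\ge1$ by (1). Now (7) gives $\Sigma-\mathbb E\hat\Sigma\preceq\beta\Sigma$. ∎

### A.3 Balancing with Noisy Products

Call a random matrix $\hat S$ a *$(\sigma,\beta)$-estimator* of $S\succ0$ if $\bar S=\mathbb E\hat S$ is symmetric and
$$\|\bar S-S\|\le\beta\|S\|,\qquad \mathbb E\hat S^\top\hat S,\ \ \mathbb E\hat S\hat S^\top\preceq\sigma^2\|S\|^2I.$$

**Lemma A.2.** Let $\eta\in(0,1)$, let $m\ge\ln d$ be an integer, and let $\beta\le\eta/m$. Let $\hat S_1,\dots,\hat S_m$ be independent, each the average of at least $m\sigma^2/\eta^2$ independent copies of a $(\sigma,\beta)$-estimator of $S$. Let $Z$ be an independent $d\times k$ matrix of independent $N(0,1/k)$ entries, with $k\ge b/\eta^2$. Then $Y=\hat S_m\cdots\hat S_1Z$ satisfies
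$$\mathbb E\big\|\operatorname{blk}(YY^\top-S^{2m})\big\|_1\le C\eta\operatorname{tr}S^{2m}$$
for an absolute constant $C$. If every $\hat S_j=S$, this holds for all $m\ge1$.

*Proof.* Normalize $\|S\|_{2m}=1$. Put $E=\hat S_1-\bar S$ and $\nu=\eta^2/m$. Both $\mathbb EE^\top E$ and $\mathbb EEE^\top$ are at most $\nu I$.

For $X\succeq0$, let $\mathcal N(X)=\mathbb E\,EXE^\top$. Take orthonormal eigenbases $(u_i)$ of $\mathcal N(X)$ and $(v_j)$ of $X$. Then
$$\lambda_i(\mathcal N(X))=\sum_j\mathbb E(u_i^\top Ev_j)^2\,\lambda_j(X).$$
The coefficient matrix is nonnegative, with all row and column sums at most $\nu$. Hence $\|\mathcal N(X)\|_t\le\nu\|X\|_t$ for every $t\in[1,\infty]$.

Let $M_j=\hat S_j\cdots\hat S_1$ and $X_j=\mathbb EM_jM_j^\top$. Then $X_0=I$ and $X_{j+1}=\bar SX_j\bar S+\mathcal N(X_j)$. Hölder's inequality and $d^{1/m}\le e$ give, with $m/0=\infty$,
$$\|X_{j+1}\|_{m/(j+1)}\le\big(\|\bar S\|_{2m}^2+e\nu\big)\|X_j\|_{m/j}.$$
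Also $\|\bar S-S\|_{2m}\le2\eta/m$. Since $\mathbb EM_m=\bar S^m$,
$$\mathbb E\|M_m-\bar S^m\|_2^2\le\big(\|\bar S\|_{2m}^2+e\nu\big)^m-\|\bar S\|_{2m}^{2m}=O(\eta^2).$$
Hölder's inequality also gives $\|\bar S^m-S^m\|_2\le(1+2\eta/m)^m-1=O(\eta)$.

Set $Y_0=S^mZ$. Then $\mathbb E\|Y-Y_0\|_2^2=O(\eta^2)$ and $\mathbb E\|Y_0\|_2^2=1$. By Cauchy–Schwarz, $\mathbb E\|YY^\top-Y_0Y_0^\top\|_1=O(\eta)$. The map $\operatorname{blk}$ does not increase the trace norm.

It remains to treat $Y_0$, which also covers the case of exact products. Let $a$ be a diagonal block of $S^{2m}$. The corresponding block $\hat a$ of $Y_0Y_0^\top$ is the empirical second moment of $k$ samples from $N(0,a)$. Thus
$$\mathbb E\|\hat a-a\|_1\le\sqrt{b\,\mathbb E\|\hat a-a\|_2^2}\le\sqrt{2b/k}\,\operatorname{tr}a.$$
Summing over the blocks completes the proof. ∎

Call a use of the lemma *$\delta$-accurate* if the trace-norm error is at most $\delta\operatorname{tr}S^{2m}$. In that case $\|Y\|_2^2=(1\pm\delta)\operatorname{tr}S^{2m}$. Moreover, $\operatorname{blk}(YY^\top)/\|Y\|_2^2$ is within $2\delta$ of $\operatorname{blk}(S^{2m})/\operatorname{tr}S^{2m}$ in trace norm. In both applications below there are $\tilde O(1)$ uses, each with fresh randomness, and we need $\delta=\varepsilon/(16R)$. By Markov's inequality and a union bound, a choice $1/\eta=\tilde O(1)$ makes all of them accurate with probability $0.99$.

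**Lemma A.3.** Let $S\succ0$, let $\Delta$ be symmetric, let $t\ge1$, and put $a=S^t/\operatorname{tr}S^t$. Then
$$0\le\ln\|e^{\Delta/2}Se^{\Delta/2}\|_t-\ln\|S\|_t-\operatorname{tr}(a\Delta)\le\tfrac t2\|\Delta\|^2.$$

*Proof.* The Lieb–Thirring inequality gives $\operatorname{tr}(e^{\Delta/2}Se^{\Delta/2})^t\le\operatorname{tr}(S^te^{t\Delta})$. Hoeffding's lemma, in an eigenbasis of $\Delta$, gives
$$\ln\operatorname{tr}(ae^{t\Delta})\le t\operatorname{tr}(a\Delta)+t^2\|\Delta\|^2/2.$$
This proves the upper bound. For the lower bound, let $(\lambda_i,u_i)$ be the eigenpairs of $S$. Three applications of Jensen's inequality give
$$\operatorname{tr}(S^{1/2}e^\Delta S^{1/2})^t\ge\sum_i(\lambda_iu_i^\top e^\Delta u_i)^t\ge\sum_i\lambda_i^te^{t\,u_i^\top\Delta u_i}\ge(\operatorname{tr}S^t)\,e^{t\operatorname{tr}(a\Delta)}.$$
The matrices $S^{1/2}e^\Delta S^{1/2}$ and $e^{\Delta/2}Se^{\Delta/2}$ have the same spectrum. ∎

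From now on assume $\varepsilon\le1/100$. It suffices to obtain approximation ratio $e^{O(\varepsilon)}$.

**Lemma A.4.** Suppose $\Sigma^{-1}\preceq B\preceq2I$, and write $\Phi=\Phi_{B,q}$. Suppose each $\hat\Gamma$ in Algorithm 3 is symmetric, block-diagonal, and within $\varepsilon/(4R)$ of $\Gamma(A)$ in trace norm. Then every iterate satisfies $\Phi(A)\le e^{2\varepsilon}\Phi(I)$, and the last satisfies $\Phi(A)\le e^{3\varepsilon}\min_{\mathcal A}\Phi$.

*Proof.* Let $\Psi(A)=\ln\|S\|_p+\ln\|T\|_r$. By the choice of $p$,
$$0\le\ln\Phi\le\Psi\le\ln\Phi+\varepsilon.$$
Since $B\succeq\Sigma^{-1}$, the condition number of $A\Sigma^{1/2}$ is at most $\Phi(A)^{1/2}$. Also $\Phi$ is invariant under scalar multiples of $A$, so it has a minimizer $A_*$.

Suppose the current iterate satisfies $\Psi(A)\le\ln\Phi(I)+2\varepsilon$. This bound is at most $R$, because $\Phi(I)\le2d\kappa$. Take the polar decomposition $A_*A^{-1}=Oe^{\Delta/2}$, where $O$ is orthogonal and $\Delta$ is symmetric and block-diagonal. The condition number of $e^\Delta$ is at most $\Phi(A_*)\Phi(A)\le e^{2R}$. After rescaling $A_*$, we have $\|\Delta\|\le R$.

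Replacing $A$ by $e^{\Delta/2}A$ replaces $S$ by $e^{\Delta/2}Se^{\Delta/2}$ and $T$ by $e^{-\Delta/2}Te^{-\Delta/2}$. The factor $O$ does not change $\Psi$. The lower bound in Lemma A.3 therefore gives
$$g:=\Psi(A)-\Psi(A_*)\le-\operatorname{tr}(\Gamma(A)\Delta)\le R\|\Gamma(A)\|_1.$$
Let $g^+$ be the gap after the update. The upper bound in Lemma A.3, applied to $-\gamma\operatorname{sgn}\hat\Gamma$, gives
$$g^+\le g-\gamma\|\Gamma(A)\|_1+\frac{\gamma\varepsilon}{2R}+p\gamma^2\le\Big(1-\frac\gamma R\Big)g+\frac\gamma R\,\varepsilon.$$
Thus $g^+\le\max(g,\varepsilon)$, which preserves the assumed bound on $\Psi$. The initial gap is at most $R$, so the final gap is at most $2\varepsilon$. ∎

### A.4 Proofs of Theorems 3.4 and 3.5

*Proof of Theorem 3.4.* By (1), $0\preceq F^{-1/2}\nabla^2VF^{-1/2}\preceq\kappa I$. Let $B$ be $e^{\varepsilon/2}$ times the average of the Hessians at $O(\kappa\varepsilon^{-2}\log d)$ draws. By the matrix Chernoff bound, $F\preceq B\preceq e^\varepsilon F$ with probability $0.99$.

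Run Algorithm 3 with this $B$. Products with $T$ are exact, and each costs $\tilde O(\kappa)$ Hessian products.

Since $\Sigma\succeq I$, we have $\|S\|\ge\|A\|^2$ for every $A$. By Theorem 3.3, $A\hat\Sigma A^\top$ is thus a $(2\kappa\ln(1/\beta),\beta)$-estimator of $S$. Apply Lemma A.2 with $m=p/2$ for $S$ and $m=r/2$ for $T$. Each iteration uses $\tilde O(\kappa^2)$ copies of $\hat\Sigma$, each applied to $\tilde O(b)$ vectors. There are $\tilde O(1)$ iterations, which gives the stated costs. Lemma A.4 gives ratio $e^{4\varepsilon}$ for $\Phi_{F,q}$. ∎

*Proof of Theorem 3.5.* We use Klartag's theorem [Kla23]: a log-concave distribution on $\mathbb R^d$ with covariance $S$ has Poincaré constant at most $\psi\|S\|$, where $\psi=O(\log d)$.

Consider an iteration of Algorithm 3, and suppose all earlier estimates were accurate. By Lemma A.2 with exact products, $\|Y\|_2^{2/p}$ estimates $\|T\|$ to within $1\%$. Multiply $A$ by a scalar so that $1/2\le\|T\|\le1$. This changes neither $\Phi_B$ nor $\Gamma$.

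The law of $Ax$ now has a convex potential with Hessian at most $I$, and it has covariance $S$. By Lemma A.4 and (1),
$$1\le\|S\|\le2e^{2\varepsilon}\kappa\le3\kappa.$$
Given any $\lambda\ge\|S\|$, we may therefore run $\mathrm{Cov}(\psi\lambda,\beta)$ on this law. Call its output $\hat S$.

We first find a $\lambda$ comparable to $\|S\|$, starting from $\lambda=3\kappa$. The matrix $\hat S+\lambda I$ is a $(1+2\psi\ln(1/\beta),\beta)$-estimator of $S+\lambda I$. So Lemma A.2 estimates $\|S\|$ to within $\lambda/10$ from $\tilde O(1)$ copies. If the estimate is at most $0.4\lambda$, halve $\lambda$ and repeat. After $O(1+\log\kappa)$ rounds this stops, with $0.3\lambda\le\|S\|\le\lambda$. We cap the number of rounds, so the cost bound also holds on the failure event.

For this $\lambda$, the matrix $\hat S$ is a $(7\psi\ln(1/\beta),\beta)$-estimator of $S$. Lemma A.2 now produces $\hat\Gamma$ from $\tilde O(1)$ copies of $\hat S$ and $\tilde O(b)$ products with $B$. Each copy costs one draw and $\tilde O(\kappa)$ local draws, and is applied to $\tilde O(b)$ vectors. Lemma A.4 completes the proof. ∎

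## Appendix B. Proofs of Section 4

*Proof of Corollary 4.1.* We use the following result of [AC24]. For a smooth, strongly convex potential with condition number $\kappa'$ and known minimizer, one can sample to total variation $\delta$ with $\kappa'\sqrt d\,\operatorname{polylog}(\kappa'd/\delta)$ evaluations of the potential and its gradient. A draw therefore costs $\tilde O(\kappa\sqrt d)$ queries.

For a local draw, run gradient descent from $y$ until the gradient has norm at most $\delta$. Subtract the remaining linear term from the potential, which makes the current point its minimizer. By strong convexity, this changes the law by $O(\delta)$ in total variation.

With exact oracles, each requested center $y$ is distributed as a draw plus Gaussian noise of variance at most $1/8$. Hence $\mathbb E\|\nabla V(y)\|^2=O(d)$, and gradient descent takes $O(\log(d/\delta))$ steps in expectation. A local draw thus costs $\tilde O(\sqrt d)$ queries.

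Cap the numbers of oracle calls and of descent steps at large constant multiples of their bounds in expectation. Take $\delta$ to be a small constant divided by the cap on calls. The exact and approximate executions can then be coupled to agree with probability $0.95$. Theorems 3.4 and 3.5 give the stated totals. ∎

*Proof of Corollary 4.2.* We use the following result of [Min18]. Given $n$ independent copies of a symmetric random $d\times d$ matrix $M$ with $\|\mathbb EM^2\|\le\sigma^2$ for a known $\sigma$, one can estimate $\mathbb EM$ to operator-norm error $O\big(\sigma\sqrt{\log(2d/\delta)/n}\big)$ with probability $1-\delta$.

Take $M=(\hat\Sigma+\hat\Sigma^\top)/2$ with $\beta=\varepsilon/2$. Theorem 3.3 gives $\sigma=\tilde O(\kappa)$, so $n=\tilde O(\kappa^2)$ copies give error $\varepsilon/2$. Since $\Sigma\succeq I$, this is the required relative guarantee. Forming one copy takes $\tilde O(\kappa d)$ Hessian products and, as above, $\tilde O(\kappa\sqrt d)$ queries for sampling.

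For the lower bound, let $N=\lfloor d/2\rfloor$ and $2V(u,x)=\|u\|^2+\|x-Gu\|^2$, with $G$ as in Appendix A.1. Add an independent coordinate if $d$ is odd. With probability $1-e^{-\Omega(d)}$, both $\|\Sigma\|$ and $\|\nabla^2V\|$ are bounded by absolute constants. A fixed rescaling then meets the assumptions with $\kappa=O(1)$.

Every query can be answered from one product with $G$ and one with $G^\top$. Condition on the answers to at most $N/2$ adaptive queries. Restricted to the orthogonal complements of the left and right query vectors, $G$ still has independent $N(0,1/N)$ entries, and both complements have dimension at least $N/2$. Any estimate of $G$ therefore has operator-norm error at least $1/2$ with probability $1-e^{-\Omega(d)}$. Since $G$ is an off-diagonal block of $\Sigma$, the relative error in $\Sigma$ is bounded below by a constant. ∎
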